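# The Price of Loss Minimization in Outcome-Aware Spectral Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-aware spectral methods for instrumental variable regression try to learn only those singular functions of the conditional expectation operator that carry the causal signal. For one relevant function with singular value $\lambda$, Meunier et al. (2026) obtain recovery at signal-to-noise ratio $\lambda^{-2}$. They leave open the sample cost of feature learning and the analysis of richer losses. We determine how far their guarantee can be improved. Suppose that the feature class contains the $d$ relevant singular pairs. We prove that every feature-learning loss, even when minimized exactly, needs signal-to-noise ratio $(Cd\lambda)^{-2d}$ and $(Cd\lambda)^{-4d}$ samples in the worst case. An explicit least-squares loss attains both thresholds up to the value of $C$. The obstruction is loss minimization itself: an estimator that tests candidates against each other needs only signal-to-noise ratio $\lambda^{-1}$ and $d\lambda^{-2}$ samples, and it is minimax optimal.

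## 1. Introduction

In nonparametric instrumental variable (NPIV) regression, one observes independent copies of an outcome $Y$, a treatment $X$ and an instrument $Z$ satisfying
$$Y=h_0(X)+U,\qquad \mathbb E[U\mid Z]=0. \tag{1}$$
Thus $h_0$ solves $\mathcal Th_0=r_0$, where $\mathcal Th=\mathbb E[h(X)\mid Z]$ and $r_0=\mathbb E[Y\mid Z]$.

SpecIV (Sun et al., 2025) learns the leading singular functions of $\mathcal T$ and uses them in two-stage least squares (2SLS). It fails when $h_0$ lies deeper in the spectrum (Meunier et al., 2025). Meunier et al. (2026) therefore learn features from the augmented operator $[\mathcal T\mid\delta r_0]$. Suppose $h_0=s+q$, where the signal $s$ is a unit-norm singular function with singular value $\lambda$ and the noise $q$ is small. With a single feature, they obtain
$$\|\widehat h-h_0\|\lesssim \frac{\|q\|}{\lambda^2}+\frac{\mathcal E}{\lambda}+\frac{1}{\lambda\sqrt{n'}}. \tag{2}$$
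Here $n'$ is the size of the 2SLS sample and $\mathcal E$ is the feature-learning error, for which no finite-sample bound is given. They also propose higher-rank augmentations built from $\mathbb E[f_k(Y)\mid Z]$, and leave their analysis open.

Is the factor $\lambda^{-2}$ necessary? How many samples does feature learning take? Can a better loss find several relevant singular functions at a similar cost? We answer these questions for feature classes that are assumed to contain the $d$ relevant singular pairs, and are otherwise arbitrary. For a class of fixed, sufficiently large size, small constant error has the following cost.

| | Signal-to-noise ratio | Sample size |
|---|---|---|
| Best loss | $(Cd\lambda)^{-2d}$ | $(Cd\lambda)^{-4d}$ |
| Best estimator | $\lambda^{-1}$ | $d\lambda^{-2}$ |

The first row is sharp up to the value of $C$, and the second up to constant factors.

**Contributions.**

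1. We prove a lower bound for every feature-learning loss, including all higher-rank augmentations and any fixed number of training stages (Theorem 5.1). For $d=1$ it matches the factor $\lambda^{-2}$ in (2).
2. We give a loss that attains this bound for every $d$, with no spectral gap condition (Theorem 5.2).
3. We find the minimax rate over all estimators (Theorem 5.3). It exhibits an exponential gap between loss minimization and pairwise comparison.

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 defines the procedures, and Section 5 states and interprets the theorems. The appendix contains the proofs.

## 2. Related Work

**Spectral and outcome-aware features.** Wang et al. (2022), Sun et al. (2025) and Meunier et al. (2025) study contrastive losses that target the top of the spectrum. Meunier et al. (2026) and Bruns-Smith (2025) let the outcome guide the features. These works analyze particular objectives. We know of no earlier lower bound on the sample size or signal-to-noise ratio that holds for all objectives.

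**Saddle-point methods and tournaments.** Bennett et al. (2023) prove an $n^{-1/4}$ rate when the classes contain $h_0$ and a solution of $\mathcal T^*g=h_0$. For $q=0$, their argument already reaches constant accuracy with a number of samples of order $\lambda^{-2}$. Theorem 5.3 uses the singular structure to obtain the rate $n^{-1/2}$, allows $q\ne0$, and is matched by a lower bound. Building test functions from pairs of candidates is an idea we take from policy evaluation (Xie and Jiang, 2021; Liu et al., 2025). Amortila et al. (2023) bound misspecification factors there from below by hiding part of the state, and we use the same device.

**Stability and cycles.** Our stability condition is the choice-theoretic independence of irrelevant alternatives. It also defines stable compression schemes (Bousquet et al., 2020), where it applies to data points. Our lower bound uses the tournaments of Erdős (1963), in the spirit of nontransitive dice (Steinhaus and Trybuła, 1959). Muandet (2022) proves an Arrow-type theorem for a different problem, learning across environments.

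**Other ingredients.** Our loss is a sum of co-regularized least-squares objectives (Sindhwani et al., 2005). Bidiagonal test problems, Chebyshev residual polynomials and dual least squares are classical in iterative methods and regularization (Nemirovsky and Yudin, 1983; Engl et al., 1996).

## 3. Preliminaries

**Notation.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb P)$. For operators, $\|\cdot\|$ is the operator norm. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms. The average over the $n$ observations is $\widehat{\mathbb E}$, and $\|f\|_{\rm sg}=\inf\{t>0:\mathbb Ee^{f^2/t^2}\le2\}$.

**Candidates.** A class consists of pairs of $\mathbb R^d$-valued feature maps $(\varphi_\theta(X),\psi_\theta(Z))$, indexed by a finite label set $\Theta\subset\mathbb N$. Their components span subspaces $\Phi_\theta\subset L_2(X)$ and $\Psi_\theta\subset L_2(Z)$.

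**Assumption 1 (Signal and noise).** The operator $\mathcal T$ is compact and injective. There are orthonormal families $(v_i)_{i\le d}$ and $(u_i)_{i\le d}$ with
$$\mathcal Tv_i=\mu_iu_i,\qquad \mathcal T^*u_i=\mu_iv_i,\qquad \mu_i\ge\lambda>0.$$
The projection $s$ of $h_0$ onto $\operatorname{span}(v_i)$ and the remainder $q=h_0-s$ satisfy $\|s\|\le1$ and $\|q\|\le\varepsilon\le1$.

The $\mu_i$ may lie anywhere in the spectrum. When $\|s\|=1$, the signal-to-noise ratio is at least $1/\varepsilon$.

**Assumption 2 (Realizability).** We have $|\Theta|\le N$, and some $\theta_*\in\Theta$ satisfies $\Phi_{\theta_*}=\operatorname{span}(v_i)$ and $\Psi_{\theta_*}=\operatorname{span}(u_i)$.

**Assumption 3 (Tails).** We have $\|Y\|\le2$. For a fixed $L\ge2$, the bound $\|f\|_{\rm sg}\le L\|f\|$ holds on each of the spaces $\operatorname{span}(Y)$, $\Phi_\theta+\Phi_{\theta'}$ and $\Psi_\theta+\Psi_{\theta'}$.

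An *instance* is a distribution satisfying (1) together with a class. Let $\mathcal M(d,\lambda,\varepsilon,N)$ be the set of instances satisfying these assumptions. Procedures may depend on $d,\lambda,\varepsilon,N$ and $n$. For $\tau\in(0,1)$, put
$$\eta=C_L\sqrt{\frac{d+\log(N/\tau)}{n}},$$
where $C_L$ is the constant of Lemma A.1.

## 4. Losses and Pairwise Comparisons

A feature-learning loss sees a candidate through its table $D_\theta=(\varphi_\theta(X_i),\psi_\theta(Z_i))_{i\le n}$. Our lower bound uses just one property of its minimizer.

**Definition 4.1 (Stable rule).** A *selection rule* is a measurable map that takes $(Y_i)_{i\le n}$, a random seed and any finite labeled family of tables $(D_\theta)_{\theta\in\Theta}$, and returns a set $\sigma(\Theta)\subseteq\Theta$. It is *$k$-stable* if, for all inputs, $|\sigma(\Theta)|\le k$ and deleting unselected candidates leaves the output unchanged:
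$$\sigma(\Theta)\subseteq\Theta'\subseteq\Theta\quad\Longrightarrow\quad\sigma(\Theta')=\sigma(\Theta).$$

Break ties by label order. Then the following rules are stable.

- Minimizing any function of $(\theta,D_\theta,Y_1,\dots,Y_n)$ is 1-stable. No continuity or boundedness is needed. Output layers and auxiliary variables can be minimized out first, so this covers every rank-$K$ augmented loss.
- Choosing the two networks separately, that is, minimizing over pairs $(\varphi_\theta,\psi_{\theta'})$, is 2-stable.
- Running $R$ such minimizations and returning all the winners is $2R$-stable, even if each loss depends on the earlier winners. Indeed, by induction, each stage keeps its loss and its minimizer after the deletion. This covers two-stage training and tuning $\delta$ on a fixed grid.

**The resolvent loss.** Let $a_i=2+i/(2d)$ for $1\le i\le 2d$, and define
$$\widehat{\mathcal L}(\theta)=\sum_{i=1}^{2d}\ \min_{g\in\Psi_\theta,\,f\in\Phi_\theta}\widehat{\mathbb E}\big[(a_i-1)g^2-2Yg+(f-g)^2\big]. \tag{3}$$
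Over all functions, the population version of the $i$th term is minimized by $g=(a_i-\mathcal T\mathcal T^*)^{-1}r_0$ and $f=\mathcal T^*g$.

Let $\widehat\theta$ minimize (3), with inner minimizers $(\widehat g_i,\widehat f_i)$. This rule is 1-stable. Write $\widehat f_c=\sum_ic_i\widehat f_i$ and $\widehat g_c=\sum_ic_i\widehat g_i$. Given $\Gamma>0$, set
$$\widehat h_{\rm res}=\widehat f_{\widehat c},\qquad \widehat c\in\operatorname*{argmin}_{|c|_1\le\Gamma}\widehat J(c),\qquad \widehat J(c)=\widehat{\mathbb E}\big[\widehat f_c^{\,2}-2Y\widehat g_c\big].$$

**The pairwise estimator.** Consider tuples $(\theta,f,g,\Lambda,\beta)$ such that:

- $f\in\Phi_\theta^d$ and $g\in\Psi_\theta^d$, with $\widehat{\mathbb E}[ff^\top]\preceq2I$ and $\widehat{\mathbb E}[gg^\top]\preceq2I$;
- $\Lambda$ is diagonal with entries in $[\lambda,1]$;
- $\beta\in\mathbb R^d$ satisfies $|\beta|\le1$.

Choose a tuple minimizing
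$$\max_{\theta'\in\Theta}\ \sup_{f',g'}\ \max\Big\{\big|\widehat{\mathbb E}[(g-\Lambda f)f']\big|,\ \big|\widehat{\mathbb E}[(f-\Lambda g)g']\big|,\ \big|\widehat{\mathbb E}[(Y-\beta^\top f)g']\big|\Big\}. \tag{4}$$
The supremum is over $f'\in\Phi_\theta+\Phi_{\theta'}$ and $g'\in\Psi_\theta+\Psi_{\theta'}$ with $\widehat{\mathbb E}f'^2\le1$ and $\widehat{\mathbb E}g'^2\le1$. Return $\widehat h_{\rm pair}=\beta^\top f$. Here an unselected candidate can affect the output, because it can refute another one.

## 5. Analysis

We begin with the lower bound.

**Theorem 5.1 (Limit of loss minimization).** For every $k\ge1$ there are constants $N_k$ and $C_k$ with the following property. Let $d,n\ge1$, $\varepsilon\in[0,1]$ and $C_kd\lambda\le1$. For every $k$-stable rule there is an instance in $\mathcal M(d,\lambda,\varepsilon,N_k)$ on which, with probability at least $3/4$, every measurable function $h$ of the selected features $(\varphi_\theta)_{\theta\in\sigma(\Theta)}$ satisfies
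$$\|h-h_0\|\ge\frac12\min\left\{1,\ \frac{\max\{\varepsilon,n^{-1/2}\}}{(C_kd\lambda)^{2d}}\right\}.$$
The instance is jointly Gaussian, its features are linear, and $\|s\|=1$.

Since the bound holds for all functions of the selected features, no second stage can repair it, however much fresh data it uses.

**Why losses fail.** In the hard instance, each candidate is a chain $Y,\psi_1,\varphi_1,\dots,\psi_d,\varphi_d$ with correlations $O(d\lambda)$ between neighbors. Most of $h_0$ lies on $\varphi_d$. The distance between two candidates can grow by a factor of order $1/(d\lambda)$ at each link. They can therefore disagree about $h_0$ while almost agreeing about $r_0$.

For each pair, we are free to decide which member is a singular system in a model containing both. These decisions can form a cycle, whereas a loss must rank the candidates. For $k=1$, a three-cycle already gives the displayed bound with two candidates in the class and probability at least $1/7$.

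The next result shows that the bound is attained.

**Theorem 5.2 (An optimal loss).** There is an absolute constant $C$ with the following property. Let $d\lambda\le1$ and $\nu\in(0,1]$, and set
$$\Gamma=\Big(\frac{220}{\nu d\lambda}\Big)^{2d},\qquad E_\nu=\Big(\frac{C}{\nu d\lambda}\Big)^{2d}(\varepsilon+\eta),\qquad \alpha_\nu=2e^{-2/\nu}\,\mathbf 1\{\nu>1/d\}.$$
If $E_\nu\le1$, then on every instance in $\mathcal M(d,\lambda,\varepsilon,N)$, with probability at least $1-\tau$,
$$\operatorname{dist}(h_0,\Phi_{\widehat\theta})\le\alpha_\nu+E_\nu,\qquad \|\widehat h_{\rm res}-h_0\|\le2\alpha_\nu+\sqrt{E_\nu}.$$

The two theorems match in two senses. First, fix $d$, $k$ and $N\ge N_k$, and take $\nu=1/d$. The best worst-case distance from $h_0$ to the learned span is then of exact order
$$\min\{1,(\varepsilon+n^{-1/2})\lambda^{-2d}\}.$$
Second, take $\nu$ to be a small constant. Then $\widehat h_{\rm res}$ reaches any prescribed accuracy once $\varepsilon+\eta\le(cd\lambda)^{2d}$, where $c>0$ depends only on that accuracy. This gives the first row of the table uniformly in $d$.

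General estimators do much better.

**Theorem 5.3 (Minimax rate).**

(i) If $\eta\le1/4$, then on every instance in $\mathcal M(d,\lambda,\varepsilon,N)$, with probability at least $1-\tau$,
$$\|\widehat h_{\rm pair}-h_0\|\le\frac{19\varepsilon+128\eta}{\lambda}.$$

(ii) There is an absolute constant $c>0$ with the following property. Let $N\ge2$ and $\lambda\le1/4$. For every estimator $\widehat h$, with full access to the sample and the class, there is an instance in $\mathcal M(d,\lambda,\varepsilon,N)$ on which, with probability at least $1/3$,
$$\|\widehat h-h_0\|\ge c\min\left\{1,\ \frac1\lambda\Big(\varepsilon+\sqrt{\frac{d+\log N}{n}}\Big)\right\}.$$

**One relevant direction.** No change of loss can improve the factor $\lambda^{-2}$ in (2) uniformly over classes containing the relevant pair. Moreover, learning that pair by a loss takes order $\lambda^{-4}$ samples, even when $q=0$. This exceeds the $\lambda^{-2}$ samples needed by the last term of (2).

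Pairwise comparison halves both exponents, and no procedure improves them further. If $\theta_*$ were known, population 2SLS would return $s$, with error at most $\varepsilon$. A choice between just two candidates thus costs a factor $1/\lambda$.

**Several relevant directions.** Take $\varepsilon=0$, $N=N_k$ and $\lambda=1/(eC_kd)$. For $n\le e^{4d}$, every $k$-stable rule has error at least $1/2$ with probability at least $3/4$ on some instance. The pairwise estimator reaches any fixed accuracy with $O_k(d^3)$ samples. In particular, no higher-rank augmentation has a guarantee polynomial in $d$ and $1/\lambda$ under Assumptions 1–3.

This is consistent with the general-$d$ theorem of Meunier et al. (2026). By rank-one interlacing, its gap condition forces $d-1$ of the signal directions to be leading singular functions of $\mathcal T$.

## 6. Conclusion

The exponent in the single-direction guarantee of Meunier et al. (2026) is optimal among losses. With $d$ directions it becomes $2d$, whereas the minimax exponent remains $1$.

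Our lower bound is a worst case over classes. It does not cover stronger assumptions such as closedness under $\mathcal T$, nor bilevel objectives or the implicit bias of gradient descent. Its features are Gaussian and hence unbounded, and its constant $C_k$ is doubly exponential in $k$. We make no computational claim for (4).

## Appendix A. Technical Tools

**Lemma A.1 (Concentration).** There is a constant $C_L$, depending only on $L$, such that the following holds with probability at least $1-\tau$ when $\eta\le1$. Whenever each of $f$ and $g$ lies in one of the spaces of Assumption 3,
$$|(\widehat{\mathbb E}-\mathbb E)[fg]|\le\eta\|f\|\|g\|.$$

*Proof.* For unit $f$ and $g$, the product $fg$ has subexponential norm at most $L^2$. By Bernstein's inequality, a deviation larger than $\eta/2$ has probability at most $2\exp(-cn\eta^2/L^4)$ (Vershynin, 2018, Lemma 2.7.7 and Theorem 2.8.1). Each unit sphere has a $1/4$-net of size at most $9^{2d}$. The norm of a bilinear form is at most twice its maximum on two such nets. Take a union bound over the nets and the at most $(2N^2+1)^2$ pairs of spaces. ∎

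**Lemma A.2 (Gaussian models).** Let $(X,Z)$ be a centered nondegenerate Gaussian vector with $\mathbb E[ZX^\top]$ square and invertible. Then $\mathcal T$ is compact and injective.

*Proof.* The canonical correlations $\rho_i$ lie in $(0,1)$. By Mehler's formula, $\mathcal T$ is diagonal in the Hermite bases of the canonical coordinates, with entries $\prod_i\rho_i^{m_i}$. These are positive and tend to zero. ∎

Centered Gaussian variables satisfy the tail bound of Assumption 3, since $\sqrt{8/3}<2$.

A *tournament* orients each pair of distinct vertices, and $v\to u$ means that $v$ beats $u$. In the next lemma and in Section B.1, the letters $u,v$ denote vertices. Let $\Theta_v=\{v\}\cup\{u:v\to u\}$.

**Lemma A.3 (Cycles defeat stable rules).** For every $k$ there is a tournament on a finite set $V$ such that every $k$-stable map $\sigma$ on the subsets of $V$ satisfies
$$|\{v:v\in\sigma(\Theta_v)\}|\le e^{-3}|V|.$$

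*Proof.* Erdős (1963) showed that, for some $m=2^{O(k)}$, there is a tournament on $[m]$ in which any set of at most $k$ vertices is beaten by a common vertex. Let $V=[m]^{3m}$, and orient each pair according to its first differing coordinate.

Draw $v\in V$ uniformly. For $0\le i<3m$, let $I_i$ be the set of vertices agreeing with $v$ in the first $i$ coordinates. Put
$$O_i=\{u\notin I_i:v\to u\},\qquad S_i=\sigma(I_i\cup O_i).$$
These sets depend only on $v_1,\dots,v_i$. Given those coordinates, with probability at least $1/m$ the coordinate $v_{i+1}$ beats $u_{i+1}$ for all $u\in S_i\cap I_i$. In that case $v\notin S_i$ and
$$S_i\subseteq\Theta_v\subseteq I_i\cup O_i.$$
Stability then gives $\sigma(\Theta_v)=S_i\not\ni v$. Hence $\mathbb P(v\in\sigma(\Theta_v))\le(1-1/m)^{3m}\le e^{-3}$. ∎

For $k=1$, one step of this argument gives the fraction $2/3$ on a three-cycle.

**Lemma A.4 (Rational approximation).** Use the notation of Theorem 5.2, and let $\lambda\le\mu_1\le\dots\le\mu_d\le1$. There is $c^*\in\mathbb R^{2d}$ with $|c^*|_1\le\Gamma$ and
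$$\Big|1-\sum_{i=1}^{2d}\frac{c_i^*\mu_j^2}{a_i-\mu_j^2}\Big|\le\alpha_\nu\qquad(1\le j\le d).$$

*Proof.* Let $m$ be the largest index with $\mu_m<\nu m\lambda$, or $0$ if there is none. Note that $m=0$ when $\nu\le1/d$. Put $b=\nu m\lambda\le1$ and
$$z_j=\lambda^2+(b^2-\lambda^2)\sin^2\frac{(2j-1)\pi}{4m}\quad(j\le m),\qquad z_j=\mu_j^2\quad(j>m).$$
Then $(\nu j\lambda/2)^2\le z_j\le1$. The lower bound follows from $\sin x\ge2x/\pi$ for $j\le m$, and from maximality of $m$ for $j>m$. Since $d!\ge(d/e)^d$,
$$\prod_jz_j\ge(\nu d\lambda/2e)^{2d}.$$

Let $p(x)=\prod_{j\le d}(1-x/z_j)$. It vanishes at $\mu_j^2$ for $j>m$. If $m\ge1$, its first $m$ factors form the Chebyshev polynomial of $[\lambda^2,b^2]$, normalized to equal $1$ at zero. On that interval their product has modulus at most
$$2\Big(\frac{b-\lambda}{b+\lambda}\Big)^m\le2e^{-2/\nu}.$$
At $\mu_j^2$ with $j\le m$, the remaining factors lie in $[0,1]$. Thus $|p(\mu_j^2)|\le\alpha_\nu$ for all $j$.

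Put $D=2d$, $P(x)=p(x)(1-x)^d$ and $R(x)=P(x)/\prod_{i\le D}(1-x/a_i)$. On $[0,1]$ the denominator is at least $(1-x/2)^{2d}\ge(1-x)^d$, so $|R|\le|p|$ there. Since $R(0)=1$, partial fractions give
$$\frac{1-R(x)}x=\sum_{i\le D}\frac{c_i^*}{a_i-x},\qquad c_i^*=-\frac{P(a_i)}{\prod_{j\ne i}(1-a_i/a_j)}.$$
Finally, $|P(a_i)|\le6^d/\prod_jz_j$, and therefore
$$|c^*|_1\le\frac{6^d}{\prod_jz_j}\sum_{i=1}^{D}\frac{(3D)^{D-1}}{(i-1)!\,(D-i)!}\le6^d\Big(\frac{2e}{\nu d\lambda}\Big)^{2d}(6e)^{2d}\le\Gamma.\qquad∎$$

## Appendix B. Omitted Proofs

### B.1. Proof of Theorem 5.1

Take the tournament of Lemma A.3, with $M=|V|$ vertices and adjacency matrix $A_{uv}=\mathbf 1\{u\to v\}$. Set $N_k=M$, $C_k=96M^2$, and
$$t=\min\left\{1,\frac{\max\{\varepsilon,n^{-1/2}\}}{(C_kd\lambda)^{2d}}\right\},\qquad \kappa=24Md\lambda\le1,\qquad w_j=t^2\kappa^{2(2d-j)}\quad(1\le j\le2d).$$

**Step 1: One chain.** Let $\beta_i=1/(2\sqrt d)$ for $i<d$, and choose $\beta_d\in[\sqrt3/2,1]$ so that $|\beta|=1$. Put
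$$b_0=\lambda\sqrt d,\qquad b_{2i-1}=b_0/\beta_i\quad(1\le i\le d),\qquad b_{2i}=-b_0/\beta_i\quad(1\le i<d).$$
All of these satisfy $|b_j|\le2d\lambda$. Let $B$ be lower bidiagonal, with $B_{ii}=b_{2i-1}$ and $B_{i+1,i}=b_{2i}$. Then $(B^{-1}y)_i=\beta_i(y_1+\dots+y_i)/b_0$, so
$$B\beta=b_0e_1,\qquad\|B^{-1}\|\le1/\lambda. \tag{5}$$

**Step 2: Coupling the chains.** Consider a centered Gaussian vector $(Y,\xi_1,\dots,\xi_{2d})$, with layers $\xi_j=(\xi_j^u)_{u\in V}$ and covariances
$$\mathbb EY^2=1,\qquad\mathbb E[Y\xi_1]=b_0\mathbf 1,$$
$$\mathbb E[\xi_j\xi_j^\top]=G_j:=(1-w_j)\mathbf 1\mathbf 1^\top+w_jI,$$
$$\mathbb E[\xi_j\xi_{j+1}^\top]=H_j:=b_j(\mathbf 1\mathbf 1^\top-w_{j+1}A-w_jA^\top).$$
All other covariances are zero.

We check that the resulting matrix $\Sigma$ is positive definite. Write $|x|_{G_j}^2=x^\top G_jx$. Then
$$|\mathbf 1^\top x|\le\sqrt M\,|x|_{G_j},\qquad |x|\le w_j^{-1/2}|x|_{G_j}.$$
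Since $\|A\|\le M$ and $w_j=\kappa^2w_{j+1}$,
$$|x^\top H_jy|\le M|b_j|(1+\kappa^{-1}+\kappa)\,|x|_{G_j}|y|_{G_{j+1}}\le\tfrac14|x|_{G_j}|y|_{G_{j+1}}.$$
Likewise $|b_0\mathbf 1^\top y|\le\frac14|y|_{G_1}$. Summing along the chain gives
$$\Sigma\succeq\tfrac12\operatorname{diag}(1,G_1,\dots,G_{2d})\succ0. \tag{6}$$

**Step 3: A model for each vertex.** Fix $v\in V$ and take the class indexed by $\Theta_v$, with
$$\psi_u=(\xi^u_1,\xi^u_3,\dots,\xi^u_{2d-1}),\qquad\varphi_u=(\xi^u_2,\xi^u_4,\dots,\xi^u_{2d}).$$
Define $Z=(\psi_u)_{u\in\Theta_v}$ and $X=(\varphi_u)_{u\in\Theta_v}$. The vectors $\psi_v$ and $\varphi_v$ each have identity covariance, and $\mathbb E[\psi_v\varphi_v^\top]=B$.

For $v\to u$, let $\zeta_j^u=\xi_j^u-(1-w_j)\xi_j^v$. For $1\le j<2d$ we have
$$H_j(v,u)=b_j(1-w_{j+1}),\qquad H_j(u,v)=b_j(1-w_j).$$
Together with the form of $G_j$, this shows that every $\zeta_j^u$ is uncorrelated with every $\xi_{j'}^v$. So $\zeta$ is independent of $(\varphi_v,\psi_v)$.

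Now $X$ is an invertible linear transform of $\varphi_v$ and the even layers of $\zeta$. Similarly, $Z$ is one of $\psi_v$ and the odd layers. Hence
$$\mathbb E[\varphi_v\mid Z]=B^\top\psi_v,\qquad\mathbb E[\psi_v\mid X]=B\varphi_v.$$
By (5) and the singular value decomposition of $B$, candidate $v$ spans $d$ singular pairs of $\mathcal T$ with singular values at least $\lambda$.

**Step 4: The structural function.** Restrict $A$ and $\mathbf 1$ to $\Theta_v\setminus\{v\}$. Subtracting the contribution of $\xi^v$ from $G_j$ and $H_j$ gives
$$\mathbb E[\zeta_j\zeta_j^\top]=w_j\big((1-w_j)\mathbf 1\mathbf 1^\top+I\big)\preceq Mw_jI,$$
$$\mathbb E[\zeta_j\zeta_{j+1}^\top]=b_jw_{j+1}K_j,\qquad K_j=(1+\kappa^2-w_j)\mathbf 1\mathbf 1^\top-A-\kappa^2A^\top.$$
For $j<2d$ we have $w_j\le\kappa^2$, so the entries of $K_j$ lie in $[0,2]$. Using $A+A^\top=\mathbf 1\mathbf 1^\top-I$, we also get
$$x^\top K_jx=\Big(\frac{1+\kappa^2}2-w_j\Big)(\mathbf 1^\top x)^2+\frac{1+\kappa^2}2|x|^2\ge\frac12|x|^2.$$
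Thus $\|K_j\|\le2M$ and $\|K_j^{-1}\|\le2$.

The cross-covariance of the odd and even layers of $\zeta$ is block bidiagonal with invertible diagonal blocks. Since $B$ is also invertible, so is $\mathbb E[ZX^\top]$. By Lemma A.2, $\mathcal T$ is compact and injective.

Let $s=\beta^\top\varphi_v$ and $q=\sum_{i\le d}x_i^\top\zeta_{2i}$, where the $x_i$ solve
$$b_1w_2K_1x_1=b_0w_1\mathbf 1,$$
$$b_{2i-1}w_{2i}K_{2i-1}x_i=-b_{2i-2}w_{2i-1}K_{2i-2}^\top x_{i-1}\qquad(i\ge2).$$
Since $\mathbb E[Y\zeta_1]=b_0w_1\mathbf 1$, these equations say that $Y-s-q$ is uncorrelated with the odd layers of $\zeta$. By (5), it is also uncorrelated with $\psi_v$. It is therefore independent of $Z$, and (1) holds with $h_0=s+q$.

Induction gives $|x_i|\le\beta_i(4M\kappa^2)^i$. Distinct even layers are uncorrelated, so
$$\|q\|^2\le M\sum_iw_{2i}|x_i|^2\le Mt^2\kappa^{4d}(4M)^{2d}.$$
Consequently,
$$\|q\|\le t(2M\kappa)^{2d}\le\tfrac14\,t\,(C_kd\lambda)^{2d}\le\tfrac14\min\big\{t,\max\{\varepsilon,n^{-1/2}\}\big\}. \tag{7}$$

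**Step 5: Some vertex is missed.** Draw $n$ copies of the full vector of Step 2, together with the seed. This defines tables $D_u$ for all $u\in V$, and the rule becomes a $k$-stable map on subsets of $V$. Apply Lemma A.3 to each realization and take expectations. Some fixed $v$ then satisfies
$$\mathbb P(v\in\sigma(\Theta_v))\le e^{-3}.$$

If $v$ is not selected, a function $h$ of the selected features does not depend on the coordinate $\xi_{2d}^v$. The even layers are independent and $G_{2d}\succeq t^2I$. So this coordinate has conditional variance at least $t^2$ given the other coordinates of $X$. Hence
$$\|h-s\|\ge\beta_dt\ge\tfrac{\sqrt3}2t,\qquad\|h-s-q\|\ge t/2. \tag{8}$$

If $\varepsilon\ge n^{-1/2}$, then (7) shows that the model of vertex $v$ belongs to $\mathcal M(d,\lambda,\varepsilon,N_k)$, and we are done.

Otherwise, replace $Y$ by $Y'=Y-(\mathcal Tq)(Z)$. The new model is Gaussian, has structural function $s$, and satisfies $\|Y'\|\le2$. It thus belongs to $\mathcal M(d,\lambda,0,N_k)$. Given $(X,Z)$, the variables $Y$ and $Y'$ are Gaussian with a common variance, which is at least $1/2$ by (6). The Kullback–Leibler divergence between the two sample laws is therefore at most $n\|\mathcal Tq\|^2\le1/16$. By Pinsker's inequality, $v$ is missed in the new model with probability at least
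$$1-e^{-3}-\sqrt{1/32}>3/4.$$
The first inequality of (8) completes the proof. ∎

For $k=1$ and the three-cycle, the same proof gives probability at least $1/3-\sqrt{1/32}>1/7$.

### B.2. Proof of Theorem 5.2

Put $\rho=64\sqrt{2d}\,(\varepsilon+\eta)$ and $\gamma=\Gamma\rho$. Choose $C$ so that $E_\nu\ge64\gamma$ for all $d$. Since $\Gamma\ge1$ and $E_\nu\le1$, we have $\rho\le\gamma\le1$ and $\Gamma(\varepsilon+\eta)\le\gamma/64$. We work on the event of Lemma A.1.

**Step 1: The inner minimizers.** Define
$$g_i=\sum_{j\le d}\frac{\mu_j\langle s,v_j\rangle}{a_i-\mu_j^2}\,u_j\in\Psi_{\theta_*},\qquad f_i=\mathcal T^*g_i\in\Phi_{\theta_*}.$$
Then $\|f_i\|\le\|g_i\|\le1$ and $a_ig_i-\mathcal Tf_i=\mathcal Ts$. Let $\Delta g_i=\widehat g_i-g_i$, $\Delta f_i=\widehat f_i-f_i$ and $e_i^2=\|\Delta g_i\|^2+\|\Delta f_i\|^2$.

The $i$th objective in (3) at $(\widehat g_i,\widehat f_i)$, minus its value at $(g_i,f_i)$, equals
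$$\widehat{\mathbb E}\big[(a_i-1)(\Delta g_i)^2+(\Delta f_i-\Delta g_i)^2\big]+2\widehat{\mathbb E}\big[\Delta g_i(a_ig_i-f_i-Y)+\Delta f_i(f_i-g_i)\big].$$
Since $x^2+(y-x)^2\ge(x^2+y^2)/3$, the first average is at least $e_i^2/4$. The second average has population value $-\langle\Delta g_i,\mathcal Tq\rangle$ and deviates from it by at most $8\eta e_i$.

By the definition of $\widehat\theta$, these differences have a nonpositive sum. Hence
$$\tfrac14\sum_ie_i^2\le16(\varepsilon+\eta)\sum_ie_i,$$
and Cauchy–Schwarz gives $\max_ie_i\le\rho$.

**Step 2: The learned span.** Define $f_c=\sum_ic_if_i$ and $g_c=\sum_ic_ig_i$. For $|c|_1\le\Gamma$, both $\|\widehat f_c-f_c\|$ and $\|\widehat g_c-g_c\|$ are at most $\gamma$. Lemma A.4 gives $\|f_{c^*}-s\|\le\alpha_\nu$. Therefore
$$\|\widehat f_{c^*}-s\|\le\alpha_\nu+\gamma.$$
Adding $\|q\|\le\varepsilon$ proves the first claim.

**Step 3: The estimator.** We have $\mathbb E[Yg_c]=\langle h_0,f_c\rangle=\langle s,f_c\rangle$. For $|c|_1\le\Gamma$ we also have $\|\widehat g_c\|\le2\Gamma$, so
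$$\big|\widehat{\mathbb E}[Y\widehat g_c]-\langle s,\widehat f_c\rangle\big|\le4\eta\Gamma+3\gamma,\qquad\big|\widehat{\mathbb E}\widehat f_c^{\,2}-\|\widehat f_c\|^2\big|\le2\eta\|\widehat f_c-s\|^2+2\eta.$$
It follows that
$$\big|\widehat J(c)+\|s\|^2-\|\widehat f_c-s\|^2\big|\le\tfrac12\|\widehat f_c-s\|^2+7\gamma.$$
Since $\widehat J(\widehat c)\le\widehat J(c^*)$, we obtain $\|\widehat h_{\rm res}-s\|^2\le3(\alpha_\nu+\gamma)^2+28\gamma$. Hence
$$\|\widehat h_{\rm res}-h_0\|\le2\alpha_\nu+8\sqrt\gamma\le2\alpha_\nu+\sqrt{E_\nu}.\qquad∎$$

### B.3. Proof of Theorem 5.3

**Upper bound.** Work on the event of Lemma A.1. For a feasible tuple and a unit vector $x$, both $\|x^\top f\|$ and $\|x^\top g\|$ are at most $2$. Admissible test functions have norm at most $2$, and every function of norm at most $1/2$ in a test space is admissible. Each moment in (4) thus differs from its population value by at most $8\eta$.

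The tuple with $\theta=\theta_*$, $f=(v_i)$, $g=(u_i)$, $\Lambda=\operatorname{diag}(\mu_i)$ and $\beta^\top f=s$ is feasible. Its three population moments have size $0$, $0$ and at most $2\varepsilon$. So the minimum of (4) is at most $2\varepsilon+8\eta$.

Now let $(\theta,f,g,\Lambda,\beta)$ be the minimizer, and write $\widehat h=\beta^\top f$. Put
$$\mathcal H=\Phi_\theta+\Phi_{\theta_*},\qquad\mathcal G=\Psi_\theta+\Psi_{\theta_*},\qquad K=\Pi_{\mathcal G}\mathcal T|_{\mathcal H},$$
where $\Pi_{\mathcal G}$ is the orthogonal projection onto $\mathcal G$. Define $Fx=x^\top f$ and $Gx=x^\top g$, and let $\rho=4\varepsilon+32\eta$. Taking $\theta'=\theta_*$ in (4) yields
$$\|K^*G-F\Lambda\|\le\rho,\qquad\|KF-G\Lambda\|\le\rho,\qquad\|K(s-\widehat h)\|\le\rho+\varepsilon.$$

We now argue as in Wedin (1972). Let $P$ and $Q$ be the spectral projections of $K^*K$ and $KK^*$ on $[0,\lambda^2/4]$. Then $KP=QK$ has norm at most $\lambda/2$. Since $\Lambda\succeq\lambda I$,
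$$\lambda\|PF\|\le\tfrac\lambda2\|QG\|+\rho,\qquad\lambda\|QG\|\le\tfrac\lambda2\|PF\|+\rho.$$
Hence $\|PF\|\le2\rho/\lambda$. Each $(u_i,v_i)$ is also a singular pair of $K$, so $Ps=0$. Therefore
$$\|s-\widehat h\|\le\|P\widehat h\|+\frac2\lambda\|K(s-\widehat h)\|\le\frac{4\rho+2\varepsilon}{\lambda}.$$
Adding $\|q\|\le\varepsilon/\lambda$ proves (i).

For (ii), it suffices to prove the two terms separately.

**Lower bound: the sampling term.** Let $X,Z\in\mathbb R^{Nd}$ be jointly Gaussian, each standard, with $\mathbb E[ZX^\top]=\lambda I$. Let $Y=\lambda b^\top Z+W$, with $W$ an independent standard normal variable. Then $h_0=b^\top X$. Take the $N$ coordinate blocks as candidates. Every $b$ supported on one block with $|b|\le1$ gives an instance with $q=0$.

By volume, a maximal $1/4$-separated subset of the unit ball of $\mathbb R^d$ containing the origin has at least $4^d$ points. Remove the origin, place a copy in each block, and scale by $t\le1$. This gives $m\ge N3^d\ge6$ hypotheses at mutual distance at least $t/4$. Their sample laws have pairwise divergences at most $2n\lambda^2t^2$.

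Take $t^2=\min\{1,\log m/(20n\lambda^2)\}$. By Fano's inequality, under some hypothesis the error is at least $t/8$ with probability at least
$$1-\frac1{10}-\frac{\log2}{\log6}>\frac12.$$

**Lower bound: the noise term.** Let $\varepsilon>0$. Take $X^0,Z^0\in\mathbb R^{d+1}$ as above, with cross-covariance $\lambda I$, and let $Y=\lambda Z_1^0+W$. Choose an acute angle $\omega$ with $\sin\omega=\min\{\varepsilon/(2\lambda),1/2\}$, and put
$$p_\pm=\cos\omega\,e_1\pm\sin\omega\,e_2,\qquad p_\pm^\perp=\sin\omega\,e_1\mp\cos\omega\,e_2.$$
The two candidates are $\varphi_\pm=(p_\pm^\top X^0,X_3^0,\dots,X_{d+1}^0)$, with $\psi_\pm$ defined in the same way from $Z^0$.

In model $\pm$, adjoin jointly Gaussian standard variables $X',Z'$ with
$$\mathbb E[X'Z^0]=\mathbb E[Z'X^0]=\tfrac12p_\pm^\perp$$
and all their other covariances zero. Put $X=(X^0,X')$ and $Z=(Z^0,Z')$. After a rotation, their cross-covariance is
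$$\lambda I_d\oplus\begin{pmatrix}\lambda&1/2\\1/2&0\end{pmatrix},$$
where the first block corresponds to candidate $\pm$. All singular values lie in $(0,1)$, so Lemma A.2 applies. The structural function is
$$h_0=\cos\omega\,p_\pm^\top X^0+2\lambda\sin\omega\,X'.$$
Thus $\|q\|=2\lambda\sin\omega\le\varepsilon$ and $\langle h_0,X_2^0\rangle=\pm\sin\omega\cos\omega$.

The two models share the same class and the same law of $(X^0,Z^0,Y)$. It remains to hide $X'$ and $Z'$. Map $X'$ to $[0,1)$ by the normal distribution function, and divide this interval into $6n^2$ equal cells. Permute the cells uniformly at random, and apply an independent uniform cyclic shift within each cell. Do the same independently for $Z'$. Each realization is an injective Borel relabeling, so it gives a valid instance. All these instances have the same law of $X$.

Except with probability at most $1/6$, the $n$ values of $X'$ lie in distinct cells, and so do those of $Z'$. Conditionally on any such Gaussian sample, the relabeled values have one fixed law. After averaging over relabelings, each model is therefore within total variation $1/6$ of a common distribution. So the two averaged models are within $1/3$ of each other.

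Since the law of $X$ is fixed, the sign of $\langle\widehat h,X_2^0\rangle$ is a test between them. Its two error probabilities sum to at least $2/3$. Hence, for some model and some relabeling, with probability at least $1/3$,
$$\|\widehat h-h_0\|\ge\sin\omega\cos\omega\ge\frac{\sqrt3}{4}\min\{1,\varepsilon/\lambda\}.\qquad∎$$
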